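Claude

*Autonomous unpublished manuscript*

Letter

# Finite Length of Gradient-Related Descent on Convex Functions and Fixed-Time Convergence of a Sign-Based Primal-Dual Dynamical System

Dear editor,

A primal-dual dynamical system (PDDS) solves a constrained optimization problem (COP) by moving each multiplier according to the violation of its constraint. In a network, three properties are wanted at once. Each multiplier should use only local information. The constraints should be allowed to be redundant and to include inequalities. The exact solution should be reached in fixed time, that is, within a time that does not depend on the initial state.

In [1], Guo, Shi and Cao remove the rank condition on equality constraints for smooth, strongly convex costs. They obtain exponential convergence, and fixed-time convergence of the normalized dual flow of [2]. That flow needs the norm of the whole residual and does not treat inequalities. With inequalities, augmented primal-dual dynamics are globally exponentially stable under full row rank [3], and need not be without it [4]. Sign laws are local, and quantized dual updates are studied in [5]. However, the finite-time results for sign flows in [6], [7] assume a definite Hessian or gradient dominance. Recent fixed-time designs use strong convexity [8] or Newton systems [9].

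A sign law does not follow the gradient. It only makes a uniformly acute angle with the direction of steepest descent, and the two standard convergence theories do not cover such motion on a general convex function. The first uses monotonicity of distances. Euclidean gradient curves are self-contracted, so bounded ones have finite length [10], [11]. This extends to self-contracted curves in any norm [12] and to certain relaxations [13], while changing metrics are handled under a summability condition [14]. A sign flow, in contrast, can move exponentially far away from the solution (Example 2 below). The second theory allows general descent directions but assumes a Kurdyka–Łojasiewicz (KL) inequality [15], [16], which smooth convex functions can violate [17].

In this letter, we show that convexity alone is enough in finite dimension. If a convex function has a minimizer, every descent curve with a uniform angle condition has finite length. The length is at most the initial distance to the minimizers times a constant that depends only on the dimension and the angle. The same holds for sequences with sufficient decrease, which removes the KL assumption from the convergence theorems of [15] and [16] for such functions. We then give a local, sign-based PDDS that converges in fixed time under arbitrary linear equality and inequality constraints. It requires a strictly convex cost of superlinear growth and the existence of a multiplier, but no rank condition, Slater point, smoothness or error bound. Our constants grow very fast with the dimension, and we show that the length constant for sign flows must grow at least exponentially.

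**Problem statement:**

The COP under study is

$$\min_{x\in\mathbb R^n} f(x),\qquad \text{s.t. } A_1x=b_1,\ A_2x\le b_2 \tag{1}$$

where $A_1\in\mathbb R^{m_1\times n}$ and $A_2\in\mathbb R^{m_2\times n}$ are arbitrary. Write $H=[A_1^T,A_2^T]^T$, $h=[b_1^T,b_2^T]^T$, $m=m_1+m_2$ and $\mathbb D=\mathbb R^{m_1}\times\mathbb R_+^{m_2}$. Let $L(x,\lambda)=f(x)+\lambda^T(Hx-h)$ and $d(\lambda)=\inf_xL(x,\lambda)$. The norm $\|\cdot\|$ is Euclidean, and $[s]_+=\max\{s,0\}$.

*Assumption 1:* The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and strictly convex, with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The set $\Lambda^*$ of maximizers of $d$ over $\mathbb D$ is nonempty.

If $f$ is finite everywhere, the last condition just means that (1) is feasible. Under Assumption 1, $L(\cdot,\lambda)$ has a unique minimizer $x(\lambda)$, and $d$ is continuously differentiable with $\nabla d(\lambda)=Hx(\lambda)-h$ [18].

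Define the residual $r(\lambda)$ by $r_i=[\nabla_id(\lambda)]_+$ if $i>m_1$ and $\lambda_i=0$, and by $r_i=\nabla_id(\lambda)$ otherwise. For $\lambda\in\mathbb D$, one has $r(\lambda)=0$ iff $\lambda\in\Lambda^*$. In that case $x(\lambda)$ is the solution $x^*$ of (1).

We consider the PDDS

$$x(t)=\arg\min_xL(x,\lambda(t)),\qquad
\dot\lambda_i=\begin{cases}\ \ k_i(t)\,(1+\gamma[-\lambda_i]_+^2), & r_i>0\\ -k_i(t)\,(1+\gamma[\lambda_i]_+^2), & r_i<0\end{cases} \tag{2}$$

where $\gamma\in\{0,1\}$ and the gains $k_i(t)\in[1,K]$ are arbitrary measurable functions. When $r_i=0$, $\dot\lambda_i$ may take any value between the two listed ones. Thus each multiplier uses only its own value and the sign of its own residual. For $\gamma=0$, (2) is the plain sign law. For $\gamma=1$, a superlinear term, as is usual in fixed-time design [19], acts only on multipliers that are moving towards zero.

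A solution is a locally absolutely continuous $\lambda(t)\in\mathbb D$ satisfying (2) almost everywhere. To see that one exists, use the first line of (2) whenever an inequality multiplier is negative. The right-hand side is then measurable in $t$, upper semicontinuous in $\lambda$ and locally bounded, with nonempty compact convex values. Such an inclusion has local solutions [20]. A solution starting in $\mathbb D$ cannot leave it, and it is global because

$$\tfrac{d}{dt}|\lambda_i|\le K\quad\text{a.e.} \tag{3}$$

**Main results:** We first bound the length of descent paths of an arbitrary convex function, and then turn to (2) and to other methods.

*Length of descent paths:*

Let $G:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex. Let $Y^*$ be its set of minimizers and $S(y)=\{z:G(z)\le G(y)\}$.

*Definition 1:* Let $0<c\le1$. A *$c$-descent path* is a curve or sequence $y(t)\in\operatorname{dom}G$, along which $G$ is nonincreasing, of one of the following two kinds.

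1) A locally absolutely continuous curve such that, for almost every $t$ with $\dot y(t)\ne0$, some nonzero $w\in\partial G(y(t))$ satisfies $-w^T\dot y(t)\ge c\|w\|\|\dot y(t)\|$.

2) A sequence with $\operatorname{dist}\big(y(t),S(y(t+1))\big)\ge c\|y(t+1)-y(t)\|$ for all $t$.

Let $\ell(s,t)$ be the length of the path between times $s$ and $t$, and put

$$\varepsilon(m,c)=\Big(\frac{c}{2\cdot4^m}\Big)^{11^m m!},\qquad R=\frac{4}{\varepsilon(m,c/4)},\qquad C(m,c)=R^{2(1+R)^m+1}.$$

**Theorem 1:** Every $c$-descent path in $\mathbb R^m$ satisfies, for all $s<t$,

$$\ell(s,t)\le \varepsilon(m,c/4)^{-1}\operatorname{diam}\{y(\tau):s\le\tau\le t\} \tag{4}$$

$$\ell(s,t)\le C(m,c)\operatorname{dist}\big(y(s),S(y(t))\big). \tag{5}$$

In particular, if $Y^*\neq\emptyset$, the path converges and its total length is at most $C(m,c)\operatorname{dist}(y(0),Y^*)$.

*Proof:* See Appendix A. ■

For $c=1$, bounds of this kind, with much better constants, are those of [10], [11]. Theorem 1 covers every $c>0$, assumes no regularity of the direction in time, and allows $Y^*$ to be unbounded. Mere decrease of $G$ would not suffice: exact line search and exact block minimization can fail to converge on smooth convex functions [21].

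*COPs with equality and inequality constraints:*

**Theorem 2:** Suppose that Assumption 1 holds. There is a constant $C'$, depending only on $m$ and $K$, with the following property. Every solution of (2), from any $\lambda(0)\in\mathbb D$, satisfies $\lambda(t)\in\Lambda^*$ and $x(t)=x^*$ for all $t\ge T_s$, where

1) $T_s= C'\operatorname{dist}(\lambda(0),\Lambda^*)$ if $\gamma=0$;

2) $T_s= C'\big(1+\operatorname{dist}(0,\Lambda^*)\big)$ if $\gamma=1$;

3) $T_s= C'$ if $\gamma=0$, all velocities in (2) are multiplied by $1+\|\lambda\|^2$, and the system is halted when $r=0$.

*Proof:* See Appendix B. ■

Case 2) has the three properties listed at the start. The data $f,H,h$ enter its settling time only through $m$ and the norm of the smallest optimal multiplier. By (3), the linear dependence on that norm cannot be improved for this law. In distributed optimization, one takes $f$ separable and $H$ built from the incidence matrix of the network. Each edge then needs only the signs of the differences between its two agents.

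Case 3) uses one global scalar, as does the fixed-time flow of [1], [2]. Its settling time depends on nothing but $m$ and $K$.

*Other descent methods:*

**Corollary 1:** Let $G:\mathbb R^m\to\mathbb R$ be convex and differentiable, with $Y^*\ne\emptyset$.

1) Let $P(t)$ be measurable, not necessarily symmetric, with $v^TP(t)v\ge\|v\|^2$ for all $v$ and $\|P(t)\|\le K$. Every solution of $\dot y=-P(t)\nabla G(y)$ has finite length and converges to a minimizer.

2) Let $|\cdot|$ be any norm, with dual norm $|\cdot|_*$. Every curve with $|\dot y|\le1$ and $-\nabla G(y)^T\dot y=|\nabla G(y)|_*$ a.e. reaches $Y^*$ within time $\sqrt m\,C(m,1/\sqrt m)\min_{z\in Y^*}|y(0)-z|$.

**Corollary 2:** Let $G$ be proper, closed and convex on $\mathbb R^m$, with $Y^*\ne\emptyset$. Let $y_k\in\operatorname{dom}G$ and $\Delta_k=\|y_{k+1}-y_k\|$.

1) Suppose that $G$ is differentiable, that the sequence stops if $\nabla G(y_k)=0$, and that $G(y_k)-G(y_{k+1})\ge c\|\nabla G(y_k)\|\Delta_k$ for a fixed $c\in(0,1]$. Then $\sum_k\Delta_k<\infty$.

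2) Suppose instead that, for fixed $a,b>0$,

$$G(y_{k+1})+a\Delta_k^2\le G(y_k),\qquad \operatorname{dist}(0,\partial G(y_{k+1}))\le b\Delta_k. \tag{6}$$

Then $\sum_k\Delta_k<\infty$ and $y_k$ converges to a minimizer.

*Proof of Corollaries 1 and 2:* See Appendix C. ■

The conditions in Corollary 2 are those of [15] and [16], respectively, where a KL inequality is also assumed. The first covers Armijo line search along directions that satisfy a uniform angle condition.

The second covers two standard methods for $G=g+\psi$, where $g$ and $\psi$ are convex and $\nabla g$ is $l$-Lipschitz. One is the proximal gradient method with arbitrary metrics $lI\preceq M_k\preceq l'I$, for which $a=l/2$ and $b=l+l'$. No relation between consecutive metrics is needed. The other is the cyclic proximal block gradient method with step $1/l$ and $\psi$ separable over $q$ blocks. For its full sweeps, $a=l/2$ and $b=(1+\sqrt q)l$.

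**Illustrative examples:**

*Example 1 (power laws need a growth condition):* Minimize $|x|^q/q$, $q>1$, subject to $x=0$. Then $|r|=|\lambda|^{1/(q-1)}$. The fixed-time flow of [1], [2] has speed $c_1|r|^{\alpha_1}+c_2|r|^{\alpha_2}$ with $0<\alpha_1<1<\alpha_2$. If $q\le1+\alpha_1$, its vector field is locally Lipschitz, so no nonzero trajectory reaches $\Lambda^*=\{0\}$. System (2) with $\gamma=k_1=1$ arrives at time $\arctan|\lambda(0)|<\pi/2$.

*Example 2 (exponential dependence on $m$):* Let $m\ge2$, $M=2^{m+1}$ and $\omega_i=(2M)^{-i}$. Take $f(x)=\sum_{i=1}^m x_i^2/(2\omega_i)$ on the box $|x_i|\le\omega_i$, with constraints $x_i-Mx_{i+1}=0$ for $i\le m$, where $x_{m+1}=0$. With $\lambda_0=0$ and $\operatorname{sat}$ the projection onto $[-1,1]$,

$$x_i(\lambda)=\omega_i\operatorname{sat}(M\lambda_{i-1}-\lambda_i),\qquad \Lambda^*=\{0\}.$$

Hence $r_i>0$ whenever $M\lambda_{i-1}-\lambda_i\ge1$. Run (2) with $\gamma=0$, $k_i=1$ and $\lambda(0)=(1,\dots,1)$. We claim that

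$$\lambda_i(t)\ge\min\{1+t,\ 2^{i-1}-t\}.$$

This is clear for $i=1$. If it holds for $i-1$, then for $t\le2^{i-2}-1/2$ we have $\lambda_{i-1}\ge1/2$ and $\lambda_i\le 1+t\le M/2-1$. So $\dot\lambda_i=1$ up to that time and $\dot\lambda_i\ge-1$ afterwards, which proves the claim.

Thus $\lambda_m$ grows beyond $2^{m-2}$, and the settling time is at least $2^{m-1}$, although the initial distance is $\sqrt m$. The constants in case 1) of Theorem 2, and in (5) for $c=1/\sqrt m$, cannot be smaller than $2^{m-1}/\sqrt m$.

**Conclusions:** In finite dimension, a uniform angle condition forces descent on a convex function with a minimizer to have finite length. The same argument gives a local fixed-time PDDS for every COP that satisfies Assumption 1. Two limitations remain. The constant in (5) is triply exponential in $m\log m$, while the lower bound is only exponential in $m$. Also, Theorem 2 concerns a discontinuous continuous-time system with exact primal minimization, and makes no claim about its discretization.

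**Appendix A:**

An *$\varepsilon$-chain* in $\mathbb R^m$ consists of times $t_0<\dots<t_N$ with $N\ge1$, points $y_0,\dots,y_N$ with $\|y_{i+1}-y_i\|\le t_{i+1}-t_i$, and affine functions $\phi_0,\dots,\phi_{N-1}$, called cuts. The gradient $\nu_i$ of $\phi_i$ must satisfy $\|\nu_i\|\le1$, and

$$p_i:=\phi_i(y_i)\ge0,\qquad \phi_i(y_j)\le\varepsilon(t_j-t_i)\quad\text{for all }j>i. \tag{7}$$

Thus $\phi_i$ separates $y_i$ from the later points with depth $p_i$, up to a slowly growing error. The duration of the chain is $T=t_N-t_0$. The next lemma says that many shallow cuts force one deep cut.

**Lemma 1:** Let $m\ge0$, $0<c\le1$ and $\varepsilon=\varepsilon(m,c)$. If an $\varepsilon$-chain in $\mathbb R^m$ has $\sum_ip_i\ge cT$, then $\phi_i(y_a)\ge\varepsilon T$ for some indices $a\le i$.

*Proof:* We use induction on $m$. If $m=0$, each $\phi_i$ is constant. Then (7) gives $\sum p_i\le\varepsilon T=cT/2$, and there is nothing to prove.

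Let $m\ge1$ and $\delta=\varepsilon(m-1,c/4)$. Then

$$\varepsilon=\delta^{11m},\qquad \delta\le c/8,\qquad \delta\le1/m.$$

Taking $j=i+1$ in (7) also gives $p_i\le2(t_{i+1}-t_i)$.

Step 1: Divide the chain into blocks. Call a set of indices *flat* if some unit vector $v$ has $|\nu_i^Tv|\le\delta/2$ for all $i$ in the set. Scan $0,\dots,N-1$ in order, closing the current block as soon as it ceases to be flat. Only the last block can be flat, and every block is flat after its last index is removed.

For a set $J$ of consecutive indices, let $T_J=\sum_{i\in J}(t_{i+1}-t_i)$. Call a block *rich* if $\sum_{i\in J}p_i\ge cT_J/2$. The rich blocks carry total depth at least $cT/2$, so their total duration is at least $cT/4$.

Step 2: Show that each rich block $J$ contains indices $a\le i$ with

$$\phi_i(y_a)\ge\delta^2T_J/2. \tag{8}$$

If the last index of $J$ has depth at least $cT_J/4$, take both $a$ and $i$ equal to it. Otherwise the remaining indices form a nonempty flat set $J'$ with $\sum_{J'}p_i\ge cT_J/4\ge cT_{J'}/4$. In particular, $T_{J'}\ge cT_J/8\ge\delta T_J$.

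Let $v$ witness the flatness of $J'$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. Put $y_j'=\Pi y_j$ and $\phi_i'(z)=p_i+(\Pi\nu_i)^T(z-y_i')$. For $i\in J'$,

$$|\phi_i'(y_j')-\phi_i(y_j)|=|\nu_i^Tv|\,|v^T(y_j-y_i)|\le(\delta/2)|t_j-t_i|.$$

Since $\varepsilon\le\delta/2$, the projected data of $J'$ form a $\delta$-chain of duration $T_{J'}$ in dimension $m-1$. The induction hypothesis, with $c/4$ in place of $c$, gives $a\le i$ in $J'$ with $\phi_i'(y_a')\ge\delta T_{J'}$. Hence $\phi_i(y_a)\ge\delta T_{J'}/2$, and (8) follows.

If some rich block has $T_J\ge cT/8$, then (8) gives $\phi_i(y_a)\ge\delta^3T/2\ge\varepsilon T$, and we are done. Otherwise discard the last block. The remaining rich blocks are not flat, and their total duration is at least $cT/8\ge\delta T$.

Step 3: Show that each remaining rich block has deep cuts in many directions. Fix such a block $J$, with $a,i$ as in (8). Let $\mathcal F_J$ be the convex hull of the zero function and the $\phi_j$, $j\in J$. Every $\chi\in\mathcal F_J$ has $\chi(y_a)\ge-T_J$, because $\phi_j(y_a)\ge p_j-\|y_a-y_j\|$. With $\theta=\delta^2/8$, the function $\psi=(1-\theta)\phi_i+\theta\chi$ therefore belongs to $\mathcal F_J$ and satisfies

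$$\psi(y_a)\ge\delta^2T_J/4. \tag{9}$$

Let $U_J$ be the set of gradients of these functions $\psi$. It lies in the unit ball.

Since $J$ is not flat, we can successively choose $m$ of the $\nu_j$, $j\in J$, each at distance more than $\delta/2$ from the span of those already chosen. Together with $0$ they span a simplex of volume at least $(\delta/2)^m/m!$. Hence

$$\operatorname{vol}(U_J)\ge(\delta^3/16)^m/m!\ge2^m\delta^{6m}.$$

Step 4: Add up cuts with a common direction. We average over directions, as in the mean-width argument of [10], [11]. The unit ball has volume at most $2^m$. Integrating $\sum_JT_J\mathbf 1_{U_J}$ over it gives a vector $u$ that belongs to $U_J$ for blocks $J_1<\dots<J_q$ of total duration at least $\delta^{6m+1}T$.

For the block $J_k$, let $s_k$ be its starting time, $a_k$ its index from (8), and $\psi_k$ a function from Step 3 with gradient $u$. Each difference $\psi_{k+1}-\psi_k$ is a constant. Evaluating it at $y_{a_{k+1}}$ and using (7) and (9), we get

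$$\psi_{k+1}-\psi_k\ge\delta^2T_{J_{k+1}}/4-\varepsilon(t_{a_{k+1}}-s_k).$$

Since $t_{a_{k+1}}-s_k\le s_{k+1}-s_k+T_{J_{k+1}}$, these time differences sum to at most $2T$. Adding (9) for $\psi_1$ gives

$$\psi_q(y_{a_1})\ge\big(\delta^{6m+3}/4-2\varepsilon\big)T\ge\varepsilon T,$$

where the last inequality uses $\delta^{5m-3}\le1/64$. As $\psi_q\in\mathcal F_{J_q}$, some $j\in J_q$ has $\phi_j(y_{a_1})\ge\varepsilon T$. Finally $a_1\le j$, since otherwise (7) would give $\phi_j(y_{a_1})\le\varepsilon(t_{a_1}-t_j)<\varepsilon T$. ■

*Proof of Theorem 1:* Put $\varepsilon=\varepsilon(m,c/4)$, so that $R=4/\varepsilon$.

Step 1: Show that for all $s<t$ there is $\tau\in[s,t]$ with

$$\operatorname{dist}\big(y(\tau),S(y(t))\big)\ge\varepsilon\,\ell(s,t). \tag{10}$$

We may assume $\ell(s,t)>0$. It suffices to build a chain of duration $\ell(s,t)$ from points of this part of the path, with total depth at least $c\,\ell(s,t)/4$, whose cuts are nonpositive on $S(y(t))$. Since cuts are $1$-Lipschitz, Lemma 1 then gives (10).

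For a sequence, delete the zero steps and use cumulative length as time. Let $\pi_i$ be the projection of $y_i$ onto $S(y_{i+1})$, and set

$$\phi_i(z)=(y_i-\pi_i)^T(z-\pi_i)/\|y_i-\pi_i\|.$$

This cut is nonpositive on $S(y_{i+1})$, which contains $S(y(t))$ and all later points. Its depth is at least $c\|y_{i+1}-y_i\|$.

For a curve, let $\hat y$ be its parametrization by arclength on $[0,\ell(s,t)]$. For almost every $\tau$, Definition 1 gives a unit vector $\nu=w/\|w\|$ with two properties. The function $\phi(z)=\nu^T(z-\hat y(\tau))$ is nonpositive on $S(\hat y(\tau))$, and $\phi(\hat y(\tau-\sigma))\ge c\sigma/2$ for all small $\sigma>0$. By the Vitali covering theorem, finitely many disjoint such intervals $[\tau-\sigma,\tau]$ have total length at least $\ell(s,t)/2$. Take their endpoints, together with $0$ and $\ell(s,t)$, as the times of the chain. Attach to each left endpoint its function $\phi$, and to every other time the zero function. This chain has the required properties.

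This proves (10). Since $y(t)\in S(y(t))$, (4) follows.

Step 2: Show (5). Translate so that the point of $S(y(t))$ nearest to $y(s)$ is $0$, and fix $L_0>\|y(s)\|$. For $j=1,2,\dots$, let $\tau_j$ be the first time in $[s,t]$ with $\ell(s,\tau_j)\ge RL_{j-1}$, as long as one exists. Put $L_j=\ell(s,\tau_j)$ and $S_j=S(y(\tau_j))$. Note that $0\in S_j$ and that $\|y\|\le2L_j$ on $[s,\tau_j]$.

For a curve, $L_j=RL_{j-1}$. For a sequence, the last step has length at most $\|y(\tau_j-1)\|/c\le(1+R)L_{j-1}/c$. Since $1/c\le R/4$, in both cases $L_j\le R^2L_{j-1}$.

By (10), some point $z_j$ visited during $[s,\tau_j]$ has $\operatorname{dist}(z_j,S_j)\ge\varepsilon L_j$. In particular $\|z_j\|\ge4L_{j-1}$, so for $j\ge2$ this point is visited after $\tau_{j-1}$. For $k>j$ we thus have $z_k\in S_j$, and by convexity $(L_j/L_k)z_k\in S_j$. Hence

$$\|z_j/L_j-z_k/L_k\|\ge\varepsilon.$$

A ball of radius $2$ contains at most $(1+4/\varepsilon)^m=(1+R)^m$ points that are $\varepsilon$-separated. So the construction stops at some index $0\le j\le(1+R)^m$, and

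$$\ell(s,t)\le RL_j\le R^{2j+1}L_0.$$

Letting $L_0\downarrow\|y(s)\|$ proves (5). The last assertion follows from $Y^*\subset S(y(t))$. ■

**Appendix B:**

*Proof of Theorem 2:* Let $G=-d$ on $\mathbb D$ and $G=+\infty$ elsewhere. Then $-r(\lambda)\in\partial G(\lambda)$. Since $\dot\lambda_i=0$ almost everywhere on $\{t:\lambda_i(t)=0\}$,

$$\tfrac{d}{dt}d(\lambda)=r^T\dot\lambda\ge\|r\|_1\quad\text{a.e.} \tag{11}$$

Thus $G$ is nonincreasing, and a solution that reaches $\Lambda^*$ stays there. It remains to bound the arrival time.

Case 1): Before arrival $r\ne0$, so (11) and (2) give $1\le\|\dot\lambda\|\le K\sqrt m$. By (11), $\lambda$ is then a $c$-descent path with $c=1/(K\sqrt m)$. By (5), $t\le\ell(0,t)\le C(m,c)\operatorname{dist}(\lambda(0),\Lambda^*)$.

Case 3): Before arrival, $\lambda$ is a $c$-descent path with the same $c$ and with speed at least $1+\|\lambda\|^2$. It is bounded by (5), so it does not blow up. Also by (5), the length between any two visits to the ball $\|\lambda\|\le2^j$ is at most $2^{j+1}C(m,c)$. Summing over the unit ball and the shells $2^{j-1}<\|\lambda\|\le2^j$, the arrival time is at most

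$$C(m,c)\Big(2+\sum_{j\ge1}2^{j+1}/4^{j-1}\Big)=10\,C(m,c).$$

Case 2): Here the angle condition is not uniform, so we use Lemma 1 directly. Put

$$A=16mK+\operatorname{dist}(0,\Lambda^*),\qquad c=\frac1{136mK},\qquad \varepsilon=\varepsilon(m,c),\qquad W=\frac{6mA}{\varepsilon}.$$

Suppose that $\lambda(t)\notin\Lambda^*$ on $[0,T]$, where $T=NW$ and $N\ge1$ is an integer. It suffices to bound $N$ in terms of $m$ and $K$.

Step 1: Show that large multipliers are rarely pushed towards zero. Call $t$ *bad* if $|\lambda_i|>A$ and $r_i\lambda_i<0$ for some $i$. The function $1/\max\{|\lambda_i|,A\}$ takes values in $(0,1/A]$. Its derivative is at least $1$ at almost all times that are bad because of $i$, and at least $-K/A^2$ almost everywhere by (3). So the bad times have measure at most

$$m(1/A+KT/A^2)\le T/8.$$

Call $t$ *good* if it is not bad, $\dot\lambda(t)$ exists and (2) holds. At a good time let $\nu=r/\|r\|$. The subgradient inequality gives $\nu^T\lambda(t)\le\nu^T\lambda^*\le A$ for the point $\lambda^*\in\Lambda^*$ of least norm. Each negative term $\nu_i\lambda_i(t)$ is at least $-A$. Therefore

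$$\sum_i|\nu_i|\,|\lambda_i(t)|\le3mA. \tag{12}$$

Step 2: Remove the dependence on $\lambda(0)$. Let $z_i(t)$ be the projection of $\lambda_i(t)$ onto $[-2KT,2KT]$. By (3), $|z_i|$ has upward variation at most $KT$, and hence downward variation at most $3KT$. So $z$ has length at most $4mKT$ on $[0,T]$.

At a good time $t$, let $I=\{i:|\lambda_i(t)|>KT\}$, and let $\tilde\nu$ be $\nu$ with its entries in $I$ set to zero. By (12), $\sum_{i\in I}|\nu_i|\le3mA/(KT)\le1/4$. For $i\notin I$, we have $z_i=\lambda_i$ near $t$ and, by (3), on all of $[t,T]$. Since $\tilde\nu^T\dot\lambda(t)\ge\|\tilde\nu\|_1\ge3/4$,

$$\tilde\nu^T\big(z(t)-z(t-\sigma)\big)\ge\sigma/2\quad\text{for all small }\sigma>0. \tag{13}$$

Now let $s\in[t,T]$. Monotonicity of $G$ gives $\nu^T(\lambda(s)-\lambda(t))\ge0$. For $i\in I$ we have $\nu_i\lambda_i(t)\ge0$, because $t$ is good and $KT\ge A$. So

$$\nu_i\big(\lambda_i(s)-\lambda_i(t)\big)\le|\nu_i|\big(|\lambda_i(s)|-|\lambda_i(t)|\big)\le|\nu_i|K(s-t).$$

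Subtracting these terms yields

$$\tilde\nu^T\big(z(t)-z(s)\big)\le\frac{3mA}{T}(s-t). \tag{14}$$

Step 3: Find a deep cut in at least half of the windows. Divide $[0,T]$ into $N$ windows of duration $W$. At most $N/4$ of them contain more than $W/2$ of bad time. In at most $N/4$ of them, $z$ has length above $16mKW$. Call the other windows *regular*.

In a regular window, the Vitali theorem gives finitely many disjoint intervals $[t-\sigma,t]$, with $t$ good and (13) valid, of total length at least $W/4$. Form a chain from the values of $z$ at their endpoints and at the ends of the window. Attach the cut $\xi\mapsto\tilde\nu^T(z(t)-\xi)$ to the left endpoint of each interval, and the zero function elsewhere. As the clock, use elapsed time plus the length of $z$.

The duration of this chain lies in $[W,17mKW]$, and its total depth is at least $W/8=17mKWc$. It is an $\varepsilon$-chain by (14), since $3mA/T\le\varepsilon$. Lemma 1 therefore gives, in each regular window $j$, a good time $t_j$ with vector $\tilde\nu^j$, and a value $\xi^j$ of $z$ in that window, such that

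$$(\tilde\nu^j)^T\big(z(t_j)-\xi^j\big)\ge\varepsilon W.$$

For every later regular window $k$, (14) then gives

$$(\tilde\nu^j)^T(\xi^k-\xi^j)\ge\varepsilon W-3mA=\varepsilon W/2. \tag{15}$$

Step 4: Count the windows. By (12) and $\|\xi^j-z(t_j)\|\le16mKW$,

$$\sum_i|\tilde\nu_i^j|\,(|\xi_i^j|+W)\le3mA+16mKW+mW\le18mKW.$$

Put $\eta=\varepsilon/(36mK)$. By (15), for any two regular windows $j<k$, some coordinate $i$ satisfies

$$|\xi_i^k-\xi_i^j|\ge\eta\,(|\xi_i^j|+W). \tag{16}$$

Classify each number $\zeta\in[-2KT,2KT]$ by whether it is negative and by the integer part of $\log_{1+\eta}(1+|\zeta|/W)$. Two numbers in the same class cannot satisfy (16). So the points $\xi^j$ have pairwise different $m$-tuples of classes, and

$$N/2\le\big(2+2\log_{1+\eta}(1+2KN)\big)^m.$$

This bounds $N$ in terms of $m$ and $K$ alone. ■

**Appendix C:**

*Proof of Corollary 1:* In 1), $-\nabla G^T\dot y\ge\|\nabla G\|^2\ge\|\nabla G\|\|\dot y\|/K$, so Theorem 1 applies with $c=1/K$. The curve has finite length and converges. Since $\|\nabla G\|\le\|\dot y\|$ is integrable, the gradient vanishes at the limit.

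In 2), John's ellipsoid theorem gives linear coordinates in which $\|v\|\le|v|\le\sqrt m\|v\|$ for all $v$. Then $\|\dot y\|\le1$ and $-\nabla G^T\dot y\ge\|\nabla G\|/\sqrt m$. Until it reaches $Y^*$, the curve is a $(1/\sqrt m)$-descent path with speed at least $1/\sqrt m$. The bound follows from (5). ■

*Proof of Corollary 2:* In 1), every $z\in S(y_{k+1})$ satisfies

$$c\|\nabla G(y_k)\|\Delta_k\le G(y_k)-G(z)\le\|\nabla G(y_k)\|\|y_k-z\|.$$

So the sequence is a $c$-descent path, and Theorem 1 applies.

In 2), we may assume $b\ge a$, and we put $c=a/(4b)$. If some $\Delta_k=0$, then (6) shows that $y_{k+1}$ is a minimizer and that the sequence is constant from there on. Assume that all $\Delta_k>0$. For $k\ge1$ and $z\in S(y_{k+1})$, convexity and (6) give

$$a\Delta_k^2\le G(y_k)-G(z)\le b\Delta_{k-1}\|y_k-z\|. \tag{17}$$

Fix $N$. Let $k_1<\dots<k_q$ be the indices $1\le k<N$ with $\Delta_k\ge\Delta_{k-1}/2$, and let $k_{q+1}=N$. At all other indices the step is less than half the previous one. So the steps before $k_1$ sum to at most $2\Delta_0$, and

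$$\Sigma_j:=\sum_{k_j\le k<k_{j+1}}\Delta_k\le2\Delta_{k_j}.$$

Since $S(y_{k_{j+1}})\subset S(y_{k_j+1})$, (17) gives

$$\Sigma_j\ge\|y_{k_j}-y_{k_{j+1}}\|\ge\operatorname{dist}\big(y_{k_j},S(y_{k_{j+1}})\big)\ge\frac{a}{2b}\Delta_{k_j}\ge c\,\Sigma_j.$$

Hence $(y_{k_j})$ is a $c$-descent path, and Theorem 1 yields

$$\sum_{k<N}\Delta_k\le2\Delta_0+c^{-1}C(m,c)\big(\operatorname{dist}(y_0,Y^*)+2\Delta_0\big).$$

The right-hand side does not depend on $N$, so $y_k$ converges. By (6) and the closedness of the graph of $\partial G$, its limit is a minimizer. ■
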